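\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal $V_\alpha$ Generalization Bounds via Two-Scale Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a loss has only finitely many moments, generalization is commonly bounded by a product of a loss moment and an $L_\alpha$ measure of data--hypothesis dependence, such as the correlation $V_\alpha$. We show that this product form loses a polynomial factor in the sample size for every $1<\alpha<2$, and we determine what should replace it. Suppose the loss has standard deviation at most $\sigma$ and centered $L_q$ norm at most $M$, where $q=\alpha/(\alpha-1)$. We bound the expected generalization gap by
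$\sigma\sqrt{2I(S;W)/n}+Mn^{-1/\alpha}V_\alpha$
plus an explicit lower-order term. Thus $V_\alpha=o(n^{1/\alpha})$ suffices for generalization, whereas the product bound requires $V_\alpha=o(n^{1/2})$. The threshold and both leading constants are optimal. A refinement is optimal up to a factor depending only on $\alpha$ for every prescribed distribution of the likelihood ratio. For $1<\alpha<2$ we also identify the best possible bound up to a factor $1+o(1)$, uniformly over these distributions. For $\alpha>2$ we obtain the optimal leading constant as $V_\alpha$ grows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Information-theoretic bounds explain generalization through the dependence between a training sample $S$ of size $n$ and the learned hypothesis $W$. For $\sigma^2$-subgaussian losses, the expected gap is at most $\sigma\sqrt{2I(S;W)/n}$ \citep{russo,xu}. If the loss has only finitely many moments, mutual information (MI) alone no longer controls the absolute value of the expected gap, and a stronger measure of dependence is needed.

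\citet{source} use the vector-valued correlation $V_\alpha$ of \citet{mojahedian} for this purpose. With $q=\alpha/(\alpha-1)$, their main result (Theorem~1 there) is
\begin{align}
|\gen|\le \sup_{w}\bigl\|L_S(w)-L_\mu(w)\bigr\|_q\;V_\alpha(S;W).
\label{eq:source}
\end{align}
For $\alpha\le2$ the first factor has order $n^{-1/2}$. Hence the right side tends to zero only if $V_\alpha=o(\sqrt n)$. They also observe that no choice of $\alpha$ yields the MI bound exactly.

The loss factor in \eqref{eq:source} combines two effects. The empirical risk has Gaussian fluctuations of size $n^{-1/2}$, from which an algorithm gains only a factor of order $\sqrt{\log V_\alpha}$ when $V_\alpha$ is large. It also has rare deviations caused by a single observation. The gain from these is linear in $V_\alpha$, but their $L_q$ size is only $n^{-1/\alpha}$. Inequality~\eqref{eq:source} multiplies the larger size by the larger gain. We treat the two scales separately and prove that the result cannot be improved.

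\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A two-scale extension of the $V_\alpha$ bound.} Theorem~\ref{th:master} contains \eqref{eq:source} as a special case. Under the same moment assumption, it reduces the coefficient of $V_\alpha$ from order $n^{-1/2}$ to $Mn^{-1/\alpha}$ for $1<\alpha<2$ (Theorem~\ref{th:moment}).

\item \textbf{The MI bound without subgaussianity.} Corollary~\ref{cor:mi} has the classical MI expression as its first term, with the variance in place of the subgaussian parameter. Its constants are small and explicit.

\item \textbf{A converse for every likelihood-ratio distribution.} Theorem~\ref{th:lower} matches the upper bound even when the whole distribution of the likelihood ratio is prescribed. Under our moment assumptions, no bound based on $f$-informations, R\'enyi or Sibson informations, or Orlicz norms of the likelihood ratio can therefore gain more than a constant factor.

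\item \textbf{The exact asymptotic worst case.} For $1<\alpha<2$, Theorem~\ref{th:exact} gives the best possible bound of this kind up to a factor $1+o(1)$. Corollary~\ref{cor:minimax} evaluates the worst case under a constraint on $V_\alpha$ alone.
\end{enumerate}

\section{Preliminaries and Related Work}
\label{sec:prelim}

\subsection{Learning Setup}

Let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, and let a kernel $P_{W|S}$ produce $W$. For a measurable loss $\ell$, put $L_\mu(w)=\E\,\ell(w,Z)$ and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. We study $\gen=\E[L_\mu(W)-L_S(W)]$, and we assume these expectations exist. The centered loss is $X_w(z)=L_\mu(w)-\ell(w,z)$.

Throughout, $1<\alpha<\infty$ and $q=\alpha/(\alpha-1)$. Logarithms are natural. The letter $G$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

\begin{definition}[Admissible losses]
Fix $0<\sigma\le M$. A random variable $X$ is \emph{admissible} if $\E X=0$, $\|X\|_q\le M$ and, when $\alpha<2$, also $\|X\|_2\le\sigma$. A loss is admissible if $X_w(Z)$ is admissible for every $w$.
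\end{definition}

One may always take $\sigma=M$, so the variance condition adds no assumption.

\subsection{Information-Theoretic Bounds and Heavy Tails}

\textbf{Product bounds.} Before \eqref{eq:source}, H\"older decoupling was used for selection bias by \citet{jiao} and in PAC-Bayes theory by \citet{alquier}. \citet{lugosi} derived related bounds by convex analysis. They multiply an $L_\alpha$ divergence by $n^{-1/2}$ for $\alpha\le2$ and by $n^{-1/\alpha}$ for $\alpha\ge2$. To our knowledge, the coefficient $n^{-1/\alpha}$ has not previously been obtained in such a bound for $\alpha<2$.

\textbf{Other dependence measures.} \citet{esposito}, \citet{hellstrom}, \citet{chu} and \citet{liu} use Sibson information, the information density, Orlicz norms and $f$-divergences, with applications mainly to subgaussian losses. \citet{zhang} treat sub-Weibull tails, for which all moments are finite. For nonnegative losses with finite raw moments, \citet{rodriguez} use truncation to obtain one-sided relative-entropy bounds on the population risk. Our bounds, like \eqref{eq:source}, are two-sided and use centered moments.

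\textbf{Sums of independent variables.} Separating a Gaussian regime from a single large summand is the idea of \citet{fuk}. \citet{rio} and \citet{dedecker} prove bounds of this kind for the conditional value at risk, which corresponds to a likelihood ratio that is a normalized indicator. For $q>2$, a two-term upper bound with an unspecified constant in front of $V_\alpha$ could also be deduced from the Gaussian coupling of \citet{sakhanenko}. We argue directly in order to obtain the constant one. Our treatment of bounded summands combines Cram\'er's tilting with normal approximation, as in \citet{talagrand}.

\subsection{The Dependence Measures}

Let $r_w(s)$ be the density of $P_{S,W}$ with respect to $P_S\otimes P_W$. With norms taken under $P_S$,
\[
V_\beta=V_\beta(S;W)=\E_W\|r_W-1\|_\beta\quad(\beta\ge1),
\qquad
I=I(S;W)=\E_W\E_S[r_W\log r_W].
\]
We assume that the density exists and that $V_\alpha<\infty$, since otherwise the bounds are vacuous. Note that $V_1\le\min\{2,V_\alpha\}$.

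\begin{definition}[Gaussian dependence]
For $f\in L_\alpha$, let $\gamma(f)$ be the largest value of $\E[fG]$ over all couplings of $f$ and $G$. Set $\Gs=\Gs(S;W)=\E_W\,\gamma(r_W)$.
\end{definition}

The functional $\gamma$ is a maximal correlation functional in the sense of \citet{ruschendorf}. It is unchanged by adding a constant to $f$. Appendix~\ref{app:entropy} records the standard estimates
\begin{align}
\Gs\le\sqrt{2I},\qquad I\le q\log(1+V_\alpha).
\label{eq:compare}
\end{align}
Our remainder terms involve
\[
\Lambda(x,y)=x\Bigl(1+q\log\frac yx\Bigr)\quad(0<x\le y),\qquad\Lambda(0,0)=0.
\]
The inequality $1+\log z\le2\sqrt z$ gives $\Lambda(x,y)\le2q\sqrt{xy}$. Since $V_1\le2$, the quantity $\Lambda(V_1,V_\alpha)$ grows at most logarithmically in $V_\alpha$.

\section{The Two-Scale \texorpdfstring{$V_\alpha$}{V-alpha} Framework}
\label{sec:upper}

We begin with a general inequality that splits the centered loss at a level $b$, and then choose $b$ from the moment assumption. Complete proofs are in Appendix~\ref{app:upper}.

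\subsection{A general two-scale bound}

For $b,t\ge0$ define
\begin{align*}
\sigma(b)^2&=\sup_w\Var\bigl[X_w(Z)\one\{|X_w(Z)|\le b\}\bigr],\\
\Delta(b,t)&=\sup_w\biggl\|\Bigl(\Bigl|\frac1n\sum_{i=1}^nX_w(Z_i)\one\{|X_w(Z_i)|>b\}\Bigr|-t\Bigr)_+\biggr\|_q .
\end{align*}

\begin{theorem}[Two-scale $V_\alpha$ bound]
\label{th:master}
For every algorithm, every loss and all $b,t\ge0$,
\begin{align}
|\gen|\le\Delta(b,t)\,V_\alpha+t\,V_1+\frac{\sigma(b)}{\sqrt n}\,\Gs+\frac{28\,b}{n}\,\Lambda(V_1,V_\alpha).
\label{eq:master}
\end{align}
\end{theorem}

At $b=t=0$ this is exactly \eqref{eq:source}. The optimized bound is therefore never larger than \eqref{eq:source}.

\subsection{Finite-moment specialization}

\begin{theorem}[Moment form]
\label{th:moment}
Suppose the loss is admissible. If $1<\alpha<2$, then
\begin{align}
|\gen|\le\frac{\sigma}{\sqrt n}\,\Gs+\frac{M}{n^{1/\alpha}}\Bigl(V_\alpha+85\,\Lambda(V_1,V_\alpha)\Bigr).
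\label{eq:moment}
\end{align}
If $\alpha\ge2$, the same inequality holds without the first term.
\end{theorem}

\begin{proof}[Proof Sketch]
Take $b=en^{1/q}M$. After a shift of order $n^{1/q}M$, the sum of the observations above this level has $q$-th moment at most $nM^q$, with no additional constant (Lemma~\ref{lem:large}). This controls $\Delta(b,t)$. See Appendix~\ref{app:upperproofs} for the details.
\end{proof}

For $\alpha>2$, Corollary~1 of \citet{source} gives $2^{1/q}Mn^{-1/\alpha}V_\alpha$. Theorem~\ref{th:moment} replaces $2^{1/q}$ by $1+o(1)$ as $V_\alpha/V_1\to\infty$.

\subsection{Recovering the mutual information bound}

Using $I$ in place of $\Gs$ gives a much smaller constant in the remainder. It also lets us move the absolute value inside the expectation.

\begin{corollary}[Mutual information form]
\label{cor:mi}
If $1<\alpha<2$ and the loss is admissible, then
\begin{align}
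|\gen|&\le\sigma\sqrt{\frac{2I}{n}}+\frac{M}{n^{1/\alpha}}\Bigl(V_\alpha+I+\frac eq\,V_1\Bigr),
\label{eq:mi}\\
\E\bigl|L_\mu(W)-L_S(W)\bigr|&\le\sigma\sqrt{\frac{2(I+\log2)}{n}}+\frac{M}{n^{1/\alpha}}\bigl(V_\alpha+I+4\bigr).
\label{eq:abs}
\end{align}
In both inequalities, $I$ may be replaced by $q\log(1+V_\alpha)$.
\end{corollary}

\paragraph{Size of the improvement.}
Fix $1<\alpha<2$ and an admissible loss with $\sigma=\sup_w\|X_w\|_2>0$. The right side of \eqref{eq:source} is at least $\sigma V_\alpha/\sqrt n$. The ratio of \eqref{eq:mi} to \eqref{eq:source} is thus at most
\[
\frac{\sqrt{2q\log(1+V_\alpha)}}{V_\alpha}+(q+3)\,\frac M\sigma\,n^{-(1/\alpha-1/2)}.
\]
This tends to zero for \emph{every} sequence of algorithms with $n\to\infty$ and $V_\alpha\to\infty$. With four moments ($\alpha=4/3$), the orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
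\hline
 & $V_\alpha=n^{1/4}$ & $V_\alpha=n^{1/2}$ & $V_\alpha=n^{2/3}$\\
\hline
Product bound \eqref{eq:source} & $n^{-1/4}$ & $1$ & $n^{1/6}$\\
Corollary~\ref{cor:mi} & $\sqrt{(\log n)/n}$ & $n^{-1/4}$ & $n^{-1/12}$\\
\hline
\end{tabular}
\end{center}
If the loss has no moment above $q$, retuning the exponent in \eqref{eq:source} does not help. A smaller exponent makes the loss factor infinite. A larger one cannot decrease the dependence term, and it leaves a loss factor of order $n^{-1/2}$.

\section{The Worst-Case Perspective: Optimality}
\label{sec:lower}

We now ask whether some other measure of dependence could do better. To cover many measures at once, we fix the entire distribution of the likelihood ratio. Complete proofs are in Appendix~\ref{app:lower}.

\begin{definition}[Profile and worst-case gap]
Let $\nu_w$ be the law of $r_w(S)$ under $P_S$. The \emph{profile} of $(\mu,P_{W|S})$ is the law $\Pi$ of the random measure $\nu_W$. Let $\Gamma_n(\Pi)$ be the supremum of $|\gen|$ over all spaces, data distributions, algorithms and admissible losses with sample size $n$ and profile $\Pi$.
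\end{definition}

The profile determines $\Gs$, every $V_\beta$, every $f$-information, the law of the information density, and the Sibson informations $\frac{\beta}{\beta-1}\log\E_W\|r_W\|_\beta$. Any valid bound on $|\gen|$ expressed through these quantities and $(n,\sigma,M)$ is at least $\Gamma_n(\Pi)$.

\subsection{A Converse at Every Sample Size}

\begin{theorem}[Lower bound for every profile]
\label{th:lower}
Let $\Pi$ be a profile with $0<V_\alpha<\infty$.
\begin{enumerate}
\item[(a)] If $1<\alpha<2$ and $Mn^{1/q-1/2}\le\sigma\le M$, then
\[
\Gamma_n(\Pi)\ge\max\Bigl\{\frac{\sigma\,\Gs}{\sqrt{qn}},\ \frac{MV_\alpha}{8n^{1/\alpha}}\Bigr\}.
\]
\item[(b)] If $\alpha\ge2$ and $\delta=\sqrt{V_1/V_\alpha}$, then
\[
\Gamma_n(\Pi)\ge\frac{MV_\alpha}{n^{1/\alpha}}\,\max\Bigl\{\frac18,\ \frac{(1-\delta)^2}{1+\delta^{1/\alpha}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
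For each hypothesis we couple the prescribed likelihood ratio with a sum of Gaussian or sparse losses. To come from one algorithm, these ratios must average to one on every dataset. We arrange this by including random shifts of the data in the hypothesis (Lemma~\ref{lem:realize}).
\end{proof}

Since $\Lambda(V_1,V_\alpha)\le2qV_\alpha$, in both cases Theorem~\ref{th:moment} matches $\Gamma_n(\Pi)$ up to a factor depending only on $\alpha$. For $\alpha\ge2$ the factor tends to one as $V_\alpha/V_1\to\infty$, uniformly in $n$.

\subsection{The Exact Asymptotic Bound}

Let $1<\alpha<2$. For $R\in L_\alpha$, put $F=R-\operatorname{med}(R)$, using the smallest median, and define
\begin{align}
\Psi_n(R)=\sup_{0\le\tau\le\sigma}\ \sup_B\ \Bigl\{\frac{\tau}{\sqrt n}\,\gamma(F\one_{B^c})+\frac{(M^q-\tau^q)^{1/q}}{n^{1/\alpha}}\,\|F\one_B\|_\alpha\Bigr\}.
\label{eq:psi}
\end{align}
Here $B$ ranges over events on extensions of the probability space, so $\Psi_n(R)$ depends only on the law of $R$. The number $\tau$ divides the moment budget between the two scales. The event $B$ is the part of the likelihood ratio that is aligned with a large observation.

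\begin{theorem}[Exact worst-case gap]
\label{th:exact}
Let $1<\alpha<2$. There are $C$ and $n_0$, depending only on $\alpha$ and $\sigma/M$, such that for all $n\ge n_0$ and every profile with $0<V_\alpha<\infty$,
\[
\biggl|\frac{\Gamma_n(\Pi)}{\E_W\Psi_n(r_W)}-1\biggr|\le\frac{C}{(\log n)^{1/4}}.
\]
\end{theorem}

The profile may vary arbitrarily with $n$. The next result gives two consequences in closed form.

\begin{corollary}[Sharp constants]
\label{cor:minimax}
Fix $1<\alpha<2$ and $0<\sigma\le M$.
\begin{enumerate}
\item[(a)] Let $U=\sigma\Gs/\sqrt n+Mn^{-1/\alpha}V_\alpha$. As $n\to\infty$, uniformly over profiles with $0<V_\alpha<\infty$,
\[
\bigl(\tfrac12-o(1)\bigr)U\le\Gamma_n(\Pi)\le(1+o(1))\,U.
\]
\item[(b)] As $n\to\infty$ and $v\to\infty$, at any relative speed,
\[
\sup_{\Pi:\,V_\alpha\le v}\Gamma_n(\Pi)=(1+o(1))\biggl(\sigma\sqrt{\frac{2q\log v}{n}}+\frac{Mv}{n^{1/\alpha}}\biggr).
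\]
\end{enumerate}
\end{corollary}

Taking $v=\log n$ and $v=n^{1/\alpha}$ in part~(b) shows that neither leading constant in \eqref{eq:moment} or \eqref{eq:mi} can be reduced. Part~(b) also shows that the constraint $V_\alpha\le v_n$ forces $\gen\to0$ for all admissible losses if and only if $v_n=o(n^{1/\alpha})$.

\section{Conclusion and Limitations}

For losses with a moment of order $q>2$, the worst-case generalization gap has a Gaussian part controlled by mutual information and a single-observation part controlled by $V_\alpha$. Separating them improves the product bound by a polynomial factor and gives the optimal leading constants. Theorem~\ref{th:exact} describes, to first order, the best bound that the distribution of the likelihood ratio can provide under these moment assumptions.

\paragraph{Limitations.}
The converse concerns bounds that use only the profile and the stated moments. Sample-wise and supersample bounds \citep{bu,steinke} use further structure and can be smaller for a particular algorithm. The extremal algorithms are artificial, and the convergence rate in Theorem~\ref{th:exact} is slow. We have not optimized the constant $85$, so Corollary~\ref{cor:mi} is usually preferable at moderate sample sizes. For $\alpha\ge2$ and bounded $V_\alpha/V_1$, we determine $\Gamma_n(\Pi)$ only up to a constant factor. The endpoints $\alpha=1$ and $\alpha=\infty$ are not treated.

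\appendix

\section{Proofs for Section~\ref{sec:upper}: The Two-Scale Framework}
\label{app:upper}

\subsection{Standard Entropy and Rearrangement Estimates}
\label{app:entropy}

Let $J(u)=\varphi(\Phi^{-1}(u))$, with $J(0)=J(1)=0$. This function is concave, symmetric about $1/2$, and increasing on $[0,1/2]$. For $f\in L_\alpha$ and centered $T\in L_q$, the layer-cake formula gives
\begin{align}
\E[fT]=\int_{\mathbb R}\E[T\one\{f>y\}]\,dy.
\label{eq:layer}
\end{align}
For any event $A$ we have $\E[G\one_A]\le J(\Pb(A))$, with equality for upper level sets of $G$. Hence the increasing coupling attains $\gamma(f)$, and
\begin{align}
\gamma(f)=\int_{\mathbb R}J(\Pb(f>y))\,dy.
\label{eq:gamma}
\end{align}

For a probability density $r$ with $D=\E[r\log r]$, the Donsker--Varadhan inequality states that $\E[rY]\le D+\log\E e^Y$. Taking $Y=\lambda G$ and optimizing over $\lambda$ gives $\gamma(r)\le\sqrt{2D}$. Jensen's inequality under the density $r$ gives
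\[
D\le\frac{1}{\alpha-1}\log\E r^\alpha\le q\log(1+\|r-1\|_\alpha).
\]
Averaging over $W$ and using concavity proves \eqref{eq:compare}. Taking $r$ to be a normalized indicator also gives
\begin{align}
J(u)\le u\sqrt{2\log(1/u)}.
\label{eq:Jupper}
\end{align}

We need the entropy form of Bernstein's inequality.

\begin{lemma}
\label{lem:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent, with $|\xi_i|\le a$ and $\sum_i\E\xi_i^2\le v$. Put $T=\sum_i(\xi_i-\E\xi_i)$. If $\KL(Q\|\Pb)=D$, then
\[
|\E_QT|\le\sqrt{2vD}+aD/3.
\]
The same bound holds for $\E_Q|T|$ with $D+\log2$ in place of $D$.
\end{lemma}

\begin{proof}
For $0<\lambda<3/a$, the inequality $k!\ge2\cdot3^{k-2}$ gives
\[
\log\E e^{\pm\lambda T}\le\sum_i\E\bigl[e^{\pm\lambda\xi_i}-1\mp\lambda\xi_i\bigr]\le\frac{v\lambda^2}{2(1-a\lambda/3)}.
\]
Write $1/\lambda=a/3+1/\theta$. The Donsker--Varadhan inequality yields $|\E_QT|\le aD/3+D/\theta+v\theta/2$, and we optimize over $\theta>0$. For $\E_Q|T|$, use $e^{\lambda|T|}\le e^{\lambda T}+e^{-\lambda T}$.
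\end{proof}

\subsection{Decoupling the Bounded Part}

We use the following theorem of \citet{goldstein}. If $\zeta_1,\dots,\zeta_n$ are independent and centered, with total variance $s^2>0$, and $g$ is $1$-Lipschitz, then
\begin{align}
\Bigl|\E g\Bigl(\sum_i\zeta_i\Bigr)-\E g(sG)\Bigr|\le s^{-2}\sum_i\E|\zeta_i|^3.
\label{eq:goldstein}
\end{align}

\begin{lemma}
\label{lem:bounded}
Let $\xi_1,\dots,\xi_n$ be independent with $|\xi_i|\le b$. Put $T=\sum_i(\xi_i-\E\xi_i)$ and $s^2=\Var\,T$. For every $f\in L_\alpha$ on the same probability space,
\[
|\E[fT]|\le s\,\gamma(f)+28\,b\,\Lambda(\|f\|_1,\|f\|_\alpha).
\]
Moreover, $\gamma(f)\le3.4\,\Lambda(\|f\|_1,\|f\|_\alpha)$.
\end{lemma}

\begin{proof}
We may assume $s>0$ and $f\ne0$. Put $c=2b$. The main step is to show that every event $A$ of probability $u\in(0,1/2]$ satisfies
\begin{align}
\E[T\one_A]\le sJ(u)+7c\,u\log(1/u).
\label{eq:event}
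\end{align}
Let $x=\Phi^{-1}(1-u)\ge0$. We use two Gaussian estimates:
\begin{align}
x^2/2+\log2\le\log(1/u),\qquad\varphi(x)\le(x+0.8)\,u.
\label{eq:mills}
\end{align}
The first is the bound $1-\Phi(x)\le\frac12e^{-x^2/2}$. For the second, given $G>x$ the excess $G-x$ has density proportional to $e^{-xy}\varphi(y)$ on $y>0$. Its mean $\varphi(x)/u-x$ is therefore at most $\E|G|<0.8$.

\paragraph{Step 1: The range $x>s/(c\sqrt e)$.}
Apply Lemma~\ref{lem:bernstein} to the centered summands, with $a=c$, $v=s^2$ and $Q=\Pb(\cdot\mid A)$. Since $s<c\sqrt e\sqrt{2\log(1/u)}$,
\[
\E[T\one_A]\le u\Bigl(s\sqrt{2\log(1/u)}+\frac c3\log(1/u)\Bigr)\le\Bigl(2\sqrt e+\frac13\Bigr)c\,u\log(1/u).
\]
This implies \eqref{eq:event}.

\paragraph{Step 2: The range $x\le s/(c\sqrt e)$.}
For $\lambda\ge0$, let $K(\lambda)=\log\E e^{\lambda T}$, $d\Pb_\lambda=e^{\lambda T-K(\lambda)}d\Pb$ and $s_\lambda^2=K''(\lambda)$. Under $\Pb_\lambda$ the $\xi_i$ are independent and lie within $c$ of their means. Hence $|K'''|\le cK''$. Define $x(\lambda)\ge0$ by
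\[
\frac{x(\lambda)^2}{2}=\KL(\Pb_\lambda\|\Pb)=\lambda K'(\lambda)-K(\lambda)=\int_0^\lambda\theta s_\theta^2\,d\theta.
\]
It follows that
\begin{align}
e^{-c\lambda/2}s\le s_\lambda\le e^{c\lambda/2}s,
\qquad
e^{-c\lambda/2}\lambda s\le x(\lambda)\le e^{c\lambda/2}\lambda s.
\label{eq:tilt}
\end{align}
In particular $x(1/c)\ge x$, so there is $\lambda\in[0,1/c]$ with $x(\lambda)=x$. This $\lambda$ satisfies $\lambda s\le\sqrt e\,x$. Put $t=K'(\lambda)=\E_\lambda T$. Lemma~\ref{lem:bernstein} with $Q=\Pb_\lambda$ gives $t\le sx+cx^2/6$.

The function $g_\lambda(y)=y_+e^{-\lambda y}$ is $1$-Lipschitz. Changing measure and applying \eqref{eq:goldstein} under $\Pb_\lambda$, we obtain
\[
\E(T-t)_+=e^{-x^2/2}\,\E_\lambda g_\lambda(T-t)\le e^{-x^2/2}\bigl(\E g_\lambda(s_\lambda G)+c\bigr).
\]
By \eqref{eq:tilt} and $c\lambda\le1$, we have $|s_\lambda-s|\le(\sqrt e-1)c\lambda s$. Also $|\theta\,\partial_\theta g_\theta(y)|\le y_+/e$. The second part of \eqref{eq:tilt} therefore gives $|g_\lambda(y)-g_{x/s}(y)|\le c\lambda y_+/(2e)$, which is trivially true if $x=\lambda=0$. Since $\E G_+=1/\sqrt{2\pi}$,
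\[
\E g_\lambda(s_\lambda G)-\E g_{x/s}(sG)\le\Bigl(\sqrt e-1+\frac1{2e}\Bigr)\frac{c\lambda s}{\sqrt{2\pi}}\le0.55\,cx.
\]
Completing the square gives $e^{-x^2/2}\E g_{x/s}(sG)=s\,\E(G-x)_+=s(J(u)-xu)$. We combine these estimates with $\E[T\one_A]\le ut+\E(T-t)_+$ and \eqref{eq:mills}:
\begin{align*}
\E[T\one_A]-sJ(u)
&\le cu\Bigl(\frac{x^2}{6}+\sqrt{2\pi}\,(x+0.8)(1+0.55x)\Bigr)\\
&\le cu\,(1.55x^2+3.61x+2.01)\\
&\le7cu\,(x^2/2+\log2)\le7cu\log(1/u).
\end{align*}
The third inequality uses $2x\le x^2+1$. This proves \eqref{eq:event}.

\paragraph{Step 3: Integration over level sets.}
Put $h(u)=\bar u\log(1/\bar u)$, where $\bar u=\min\{u,1-u\}$. When $\Pb(A)>1/2$, apply \eqref{eq:event} to $-T$ and $A^c$. Thus $\E[T\one_A]\le sJ(\Pb(A))+14b\,h(\Pb(A))$ for all events $A$, and the same holds for $-T$. By \eqref{eq:layer} and \eqref{eq:gamma},
\[
|\E[fT]|\le s\gamma(f)+14b\int_{\mathbb R}h(\Pb(f>y))\,dy.
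\]
The function $h$ is symmetric about $1/2$ and is bounded on $[0,1]$ by the concave function $u\log(2/u)$. So for almost every $y>0$, with $p=\Pb(|f|>y)$,
\[
h(\Pb(f>y))+h(\Pb(f>-y))\le p\log\frac4p=\int_0^p\log\frac4{ev}\,dv.
\]
Let $f^*$ be the decreasing rearrangement of $|f|$ on $(0,1)$. Use Fubini's theorem, then Jensen's inequality with the density $f^*/\|f\|_1$, and finally H\"older's inequality:
\begin{align*}
\int_{\mathbb R}h(\Pb(f>y))\,dy
&\le\int_0^1f^*(v)\log\frac4{ev}\,dv\\
&\le\|f\|_1\Bigl(\log\frac4e+2q\log\int_0^1\frac{f^*(v)}{\|f\|_1}\,v^{-1/(2q)}\,dv\Bigr)\\
&\le\|f\|_1\Bigl(\log\frac{16}e+2q\log\frac{\|f\|_\alpha}{\|f\|_1}\Bigr)
\le2\Lambda(\|f\|_1,\|f\|_\alpha).
\end{align*}
This proves the first assertion. By \eqref{eq:Jupper}, $J\le\sqrt{2/\log2}\;h\le1.7h$. The second assertion now follows from \eqref{eq:gamma} and the last display.
\end{proof}

\subsection{Controlling the Large Observations}

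The next lemma is the reason for the constant one in front of $V_\alpha$.

\begin{lemma}
\label{lem:large}
Let $Y_1,\dots,Y_n$ be independent and nonnegative. If $t\ge\frac{e^q-1}{q}\sum_i\E Y_i$, then
\[
\E\Bigl(\sum_iY_i-t\Bigr)_+^q\le\sum_i\E Y_i^q.
\]
\end{lemma}

\begin{proof}
Factor out a largest summand and use $(1+z)_+\le e^z$. This gives the pointwise bound
\[
\Bigl(\sum_iY_i-t\Bigr)_+^q\le\sum_{i:\,Y_i>0}Y_i^q\,e^{-qt/Y_i}\prod_{j\ne i}e^{qY_j/Y_i}\one\{Y_j\le Y_i\}.
\]
For $a>0$, convexity of the exponential gives
\[
\E\bigl[e^{qY_j/a}\one\{Y_j\le a\}\bigr]\le1+\frac{(e^q-1)\E Y_j}{a}\le\exp\frac{(e^q-1)\E Y_j}{a}.
\]
By independence and the condition on $t$, the conditional expectation of the $i$-th term given $Y_i=a$ is at most $a^q$.
\end{proof}

The following decomposition is used in the rest of the paper. For i.i.d.\ centered $X_1,\dots,X_n$ and a level $b$, put $\xi_i=X_i\one\{|X_i|\le b\}$ and
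\[
T=\sum_i(\xi_i-\E\xi_i),\qquad H=\sum_i(X_i-\xi_i),\qquad H^*=\sum_i|X_i-\xi_i|.
\]
Then
\begin{align}
\sum_iX_i=T+H-\E H,\qquad|H|\le H^*.
\label{eq:split}
\end{align}
Suppose also that $\|X_1\|_q\le M$, and take $m=n^{1/q}M$ and $b=em$. Then $\E H^*\le m^q/b^{q-1}$, and Lemma~\ref{lem:large} gives
\begin{align}
\E H^*\le e^{1-q}m,
\qquad
\bigl\|(H^*-em/q)_+\bigr\|_q^q\le n\bigl(M^q-\E|\xi_1|^q\bigr)\le m^q.
\label{eq:large}
\end{align}

\subsection{Proofs of Theorems~\ref{th:master} and~\ref{th:moment} and Corollary~\ref{cor:mi}}
\label{app:upperproofs}

\begin{proof}[Proof of Theorem~\ref{th:master}]
Put $f_w=r_w-1$. Since $X_w(Z)$ is centered,
\[
\gen=\frac1n\,\E_W\E_S\Bigl[f_W(S)\sum_iX_W(Z_i)\Bigr],
\]
where $S$ and $W$ are integrated independently. Fix $w$ and apply \eqref{eq:split} to $X_i=X_w(Z_i)$. The constant $\E H$ does not contribute, because $\E f_w=0$. H\"older's inequality and $|H|\le nt+(|H|-nt)_+$ give
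\[
|\E[f_wH]|\le nt\|f_w\|_1+n\Delta(b,t)\|f_w\|_\alpha.
\]
Lemma~\ref{lem:bounded} gives
\[
|\E[f_wT]|\le\sqrt n\,\sigma(b)\gamma(r_w)+28b\,\Lambda(\|f_w\|_1,\|f_w\|_\alpha).
\]
The function $\Lambda$ is jointly concave, being the perspective of $1+q\log(\cdot)$. Averaging over $W$ and dividing by $n$ proves \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moment}]
Write $\Lambda=\Lambda(V_1,V_\alpha)$, and note that $V_1\le\Lambda$ and $m/n=Mn^{-1/\alpha}$. Take $b=em$ and $t=em/(qn)$. By \eqref{eq:large}, $\Delta(b,t)\le m/n$. Hence
\[
|\gen|\le\frac{\sigma(b)}{\sqrt n}\,\Gs+\frac mn\,(V_\alpha+29e\,\Lambda).
\]
For $\alpha<2$, use $\sigma(b)\le\sigma$. For $\alpha\ge2$ we have $q\le2$, so $n\sigma(b)^2\le b^{2-q}m^q\le em^2$. Lemma~\ref{lem:bounded} and concavity give $\Gs\le3.4\Lambda$. The first term is then at most $3.4\sqrt e\,(m/n)\Lambda$. Finally, $29e+3.4\sqrt e<85$.
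\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mi}]
Keep $b=em$ and the estimate for $H$. Put $D_w=\E[r_w\log r_w]$, and bound $T$ by Lemma~\ref{lem:bernstein}, with $a=b$ and $v=n\sigma^2$:
\[
|\E[f_wT]|=|\E[r_wT]|\le\sigma\sqrt{2nD_w}+\frac e3\,mD_w.
\]
Since $\E_WD_W=I$ and $e/3<1$, averaging proves \eqref{eq:mi}. Next, $|\sum_iX_i|\le|T|+H^*+\E H^*$. Lemma~\ref{lem:bernstein} and \eqref{eq:large} give
\[
\E\Bigl[r_w\Bigl|\sum_iX_i\Bigr|\Bigr]\le\sigma\sqrt{2n(D_w+\log2)}+m\Bigl(\frac e3(D_w+\log2)+\|r_w\|_\alpha+\frac eq+e^{1-q}\Bigr).
\]
Now use $\|r_w\|_\alpha\le1+\|f_w\|_\alpha$, $q>2$ and $\frac e3\log2+1+\frac e2+\frac1e<4$. Averaging proves \eqref{eq:abs}. The last assertion follows from \eqref{eq:compare}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}: Optimality}
\label{app:lower}

\subsection{Realizing a Profile by a Learning Algorithm}

For $R\in L_\alpha$ with law $\nu$, define
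\[
C_n(\nu)=C_n(R)=\sup\E\Bigl[R'\sum_{i=1}^nX_i\Bigr].
\]
The supremum is over i.i.d.\ admissible $X_i$ and all couplings with a variable $R'$ of law $\nu$. Adding a constant to $R$ does not change $C_n(R)$. By H\"older's inequality, $C_n(R)$ is Lipschitz in the quantile function of $R$, viewed in $L_\alpha(0,1)$. Likewise, $\Psi_n(R)$ is Lipschitz in the quantile function of $R-\operatorname{med}(R)$. Both are therefore measurable functions of $\nu$.

\begin{lemma}
\label{lem:realize}
Let $\Pi$ be any distribution on laws $\nu$ of nonnegative mean-one variables, with $\int\|R-1\|_{L_\alpha(\nu)}\,\Pi(d\nu)<\infty$. Then $\Pi$ is a profile for every $n$, and
\[
\Gamma_n(\Pi)=\frac1n\int C_n(\nu)\,\Pi(d\nu).
\]
\end{lemma}

\begin{proof}
The admissible class is closed under a change of sign. Conditioning on $W$ therefore gives the inequality ``$\le$''. We construct learning problems that approach equality.

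\paragraph{Step 1: Nearly optimal couplings.}
Let $\mathbb T=[0,1)$, with addition modulo one and the uniform law. Choose bounded admissible Borel functions $x_1,x_2,\dots$ on $\mathbb T$ that are $L_q$-dense among all admissible functions. This is possible because $L_q$ is separable and dyadic conditional expectations preserve admissibility.

For $(u_1,\dots,u_n)\in\mathbb T^n$, put $\Sigma_k=\sum_ix_k(u_i)$. Let $F_k$ be its distribution function. With one more coordinate $u_0$, define
\[
U_k(u_0,u_1,\dots,u_n)=(1-u_0)F_k(\Sigma_k-)+u_0F_k(\Sigma_k).
\]
Under the uniform law on $\mathbb T^{n+1}$, the variable $U_k$ is uniform and $\Sigma_k=F_k^{-1}(U_k)$ almost surely.

Let $Q_\nu$ be the quantile function of $\nu$, set to zero at the endpoints. By the Hardy--Littlewood rearrangement inequality, $c_k(\nu)=\E[Q_\nu(U_k)\Sigma_k]$ is the largest expected product over all couplings of $\nu$ with $\Sigma_k$. By density and H\"older's inequality, $\sup_kc_k(\nu)=C_n(\nu)$. Fix $\varepsilon>0$, and let $k(\nu)$ be the first index with $c_k(\nu)\ge C_n(\nu)-\varepsilon$. This choice is measurable.

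\paragraph{Step 2: The learning problem.}
Fix an integer $N\ge n$. An instance is $z=(j,a,a')$, drawn uniformly from $\{1,\dots,N\}\times\mathbb T^2$. A hypothesis is $w=(\nu,\theta)$, where $\theta=(\theta_0,\dots,\theta_N)\in\mathbb T^{N+1}$. Let $P$ be the product of $\Pi$ and the uniform law of $\theta$. With $k=k(\nu)$, define
\[
\ell(w,z)=\sup|x_k|-x_k(a+\theta_j).
\]
This loss is nonnegative. It is admissible because $X_w(z)=x_k(a+\theta_j)$. For a dataset $s=((j_i,a_i,a_i'))_{i\le n}$, put
\[
r_w(s)=
\begin{cases}
Q_\nu\bigl(U_k(a_1'+\theta_0,\ a_1+\theta_{j_1},\dots,a_n+\theta_{j_n})\bigr),&\text{if }j_1,\dots,j_n\text{ are distinct},\\
Q_\nu(a_1'+\theta_0),&\text{otherwise}.
\end{cases}
\]
For fixed $s$ and $\nu$, the argument of $Q_\nu$ is uniform when $\theta$ is uniform. Thus $\int r_w(s)\,P(dw)=1$ for every $s$, and $P_{W|S=s}(dw)=r_w(s)P(dw)$ defines an algorithm.

For fixed $w$ and fixed labels $j_1,\dots,j_n$, the argument of $Q_\nu$ is uniform under the law of the remaining data coordinates. Thus $r_w(S)$ has law $\nu$. It follows that $P_W=P$ and that the profile is $\Pi$.

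\paragraph{Step 3: The gap.}
Fix $w$ and condition on the labels. If they are distinct, then $r_w(S)\sum_iX_w(Z_i)$ has mean $c_{k(\nu)}(\nu)$. Otherwise its two factors are independent, and the mean is zero. Hence
\[
\gen=\frac{\Pb(j_1,\dots,j_n\text{ are distinct})}{n}\int c_{k(\nu)}(\nu)\,\Pi(d\nu).
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{A Coupling with One Large Observation}

\begin{lemma}
\label{lem:jump}
Let $f\in L_\alpha$, let $A$ be an event of probability $p$, and let $\kappa\ge0$. On some probability space there are i.i.d.\ variables $Y_1,\dots,Y_n$, a standard normal $G$ independent of them, and a copy $f'$ of $f$ such that:
\begin{enumerate}
\item[(i)] $\|Y_1\|_q\le\kappa$ and $\Pb(Y_1\ne0)\le p/n$;
\item[(ii)] $\E[f'\sum_iY_i]\ge\max\{1-p,\frac14\}\,\kappa\,n^{1/q}\|f\one_A\|_\alpha$;
\item[(iii)] if zero is a median of $f$ and $p\le1/2$, then $\E[f'G]\ge(1-2p)\,\gamma(f\one_{A^c})$.
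\end{enumerate}
\end{lemma}

\begin{proof}
If $f\one_A=0$ almost surely, take $Y_i=0$ and the increasing coupling of $f'$ with $G$. Otherwise let $\nu$ be the law of $f$ and $\nu_A$ its conditional law given $A$. Take mutually independent $f_i\sim\nu_A$, $\eta_i\sim\mathrm{Bern}(p/n)$ and $G$. Put
\[
Y_i=\eta_i\,g(f_i),\qquad g(y)=a\,\mathrm{sgn}(y)|y|^{\alpha-1},
\]
where $a\ge0$ is chosen so that $p\,\E|g(f_1)|^q=n\kappa^q$. Then (i) holds. Equality in H\"older's inequality gives
\[
d:=\E[f_1g(f_1)]=\|f_1\|_\alpha\|g(f_1)\|_q,
\qquad
pd=\kappa n^{1/q}\|f\one_A\|_\alpha.
\]

Let $N=\sum_i\eta_i$ and $\pi=\Pb(N\ge1)$, so that $1-e^{-p}\le\pi\le p$. On $\{N\ge1\}$, let $f'=f_i$ for the first $i$ with $\eta_i=1$. If $\pi<1$, then $\nu_0=(\nu-\pi\nu_A)/(1-\pi)$ is a probability measure, and on $\{N=0\}$ we let $f'=Q_{\nu_0}(\Phi(G))$. Thus $f'$ has law $\nu$.

We have $\E(N-1)_+=p-\pi$ and $|\E f_1\,\E g(f_1)|\le d$. Conditioning on the $\eta_i$ gives
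\[
\E\Bigl[f'\sum_iY_i\Bigr]=\pi d+(p-\pi)\,\E f_1\,\E g(f_1)\ge(2\pi-p)\,d.
\]
For $0<p\le1$ we have $1-e^{-p}\ge\max\{p-p^2/2,\ (1-e^{-1})p\}$. Since $1-2/e>1/4$, this proves (ii).

For (iii), $G$ is independent of $f'\one\{N\ge1\}$. Hence $\E[f'G]=(1-\pi)\gamma(f_0)$, where $f_0\sim\nu_0$. Fix $y>0$, and put $u=\Pb(f\one_{A^c}>y)\le1/2$ and $v=\Pb(f_0>y)$. The definition of $\nu_0$ gives
\[
u\le v\le\frac1{2(1-\pi)}.
\]
If $v\le1/2$, then $J(v)\ge J(u)$. Otherwise, concavity gives
\[
J(v)\ge2(1-v)J(1/2)\ge\frac{1-2\pi}{1-\pi}\,J(u).
\]
In both cases $(1-\pi)J(v)\ge(1-2p)J(u)$. The same argument applies to the lower tails, and \eqref{eq:gamma} gives (iii).
\end{proof}

By (i) and H\"older's inequality, these variables also satisfy
\begin{align}
|\E Y_1|\le\kappa(p/n)^{1/\alpha},
\qquad
\|Y_1\|_2\le\kappa\,n^{1/q-1/2}\quad\text{if }q>2.
\label{eq:sparse}
\end{align}

\subsection{Proof of Theorem~\ref{th:lower} (Lower Bound for Every Profile)}

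\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to bound $C_n(R)$ from below and average over $\Pi$. Put $f=R-1$, so that $\E f=0$.

Apply Lemma~\ref{lem:jump} with $\kappa=M$ and $A$ equal to the whole space. The variables $X_i=(Y_i-\E Y_i)/2$ are admissible. In case~(a), the variance condition follows from \eqref{eq:sparse} and the assumption on $\sigma$. Since $\E f'=0$, we obtain $C_n(R)\ge\frac18Mn^{1/q}\|f\|_\alpha$ in both cases.

In case~(a), the variable $\sigma G/\sqrt q$ is admissible, because $\|G\|_q\le\sqrt q$. Independent copies of it give $C_n(R)\ge\sigma\sqrt{n/q}\;\gamma(R)$.

In case~(b), take $A=\{|f|>\|f\|_1/\delta\}$. Then $\Pb(A)\le\delta$ and $\|f\one_A\|_\alpha\ge\|f\|_\alpha-\|f\|_1/\delta$. Apply Lemma~\ref{lem:jump} again with $\kappa=M$. By \eqref{eq:sparse}, the variables $(Y_i-\E Y_i)/(1+\delta^{1/\alpha})$ are admissible. Hence
\[
C_n(R)\ge\frac{1-\delta}{1+\delta^{1/\alpha}}\,Mn^{1/q}\Bigl(\|f\|_\alpha-\frac{\|f\|_1}{\delta}\Bigr).
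\]
The last factor has average $V_\alpha-V_1/\delta=(1-\delta)V_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exact} (Exact Worst-Case Gap)}

We use two further published results. The Marcinkiewicz--Zygmund inequality implies that, for $q\ge2$ and independent centered $\zeta_i$,
\begin{align}
\Bigl\|\sum_i\zeta_i\Bigr\|_q\le C_q\Bigl(\sum_i\|\zeta_i\|_q^2\Bigr)^{1/2},
\label{eq:mz}
\end{align}
with $C_q$ depending only on $q$. Tusn\'ady's inequality \citep{bretagnolle} states that independent uniform signs $\epsilon_1,\dots,\epsilon_n$ can be coupled with $G$ so that
\begin{align}
\Bigl|\sum_i\epsilon_i-\sqrt n\,G\Bigr|\le2+G^2/4.
\label{eq:tusnady}
\end{align}

\begin{proof}
By scaling, assume $M=1$. The letter $C$ denotes constants depending only on $q$ and $\sigma$, and $n$ is large in terms of these parameters. Put
\[
m=n^{1/q},\qquad\rho=m/\sqrt n,\qquad\omega=(\log n)^{1/4}.
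\]
Since $q>2$, the number $\rho$ tends to zero polynomially. Fix $R$, let $F=R-\operatorname{med}(R)$, and set
\[
\psi=n\Psi_n(R),\qquad D=\sqrt n\,\gamma(F)+m\|F\|_\alpha.
\]

\paragraph{Step 1: Consequences of centering at the median.}
By \eqref{eq:gamma},
\[
\gamma(F)=\int_0^\infty\bigl[J(\Pb(F>y))+J(\Pb(F<-y))\bigr]\,dy,
\]
and both probabilities are at most $1/2$. On $[0,1/2]$, the function $J$ is increasing and satisfies $J(u)\ge u/2$. Hence, for events $A\subseteq B$,
\begin{align}
\|F\|_1\le2\gamma(F),\qquad\gamma(F\one_{B^c})\le\gamma(F\one_{A^c})\le\gamma(F).
\label{eq:median}
\end{align}
In particular, $m\|F\|_1\le2\rho D$.

For $u\le1/2$ and $0<\delta<1/2$, concavity and monotonicity give $\min\{u,\delta\}\le\delta J(u)/J(\delta)$. Also $J(\delta)\ge\delta\,\Phi^{-1}(1-\delta)$. Integrating over both tails of $F$, we obtain
\begin{align}
\E[|F|\one_A]\le\frac{\gamma(F)}{\Phi^{-1}(1-\delta)}\qquad\text{whenever }\Pb(A)\le\delta.
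\label{eq:rare}
\end{align}

In \eqref{eq:psi} we may take $\tau=\sigma$ with $B$ empty, or $\tau=0$ with $B$ the whole space. Together with \eqref{eq:median}, this shows that $\sigma D/2\le\psi\le D$. By Lemma~\ref{lem:realize}, it is therefore enough to prove
\begin{align}
|C_n(F)-\psi|\le CD/\omega.
\label{eq:goal}
\end{align}

\paragraph{Step 2: Upper bound.}
Let $X_1,\dots,X_n$ be i.i.d.\ and admissible, coupled with $F$ in any way. Use \eqref{eq:split} with $b=em$. By \eqref{eq:large}, $\|H^*\|_q\le3m$ and $|\E H|\le m$. Put
\[
\tau^2=\Var\,\xi_1,\qquad B=\{H^*>\omega\sqrt n\}.
\]
Then $\tau\le\sigma$ and $\tau^q\le\E|\xi_1|^q$. Markov's inequality gives $\Pb(B)^{1/q}\le3\rho/\omega$. We split
\begin{align}
\E\Bigl[F\sum_iX_i\Bigr]=\E[F\one_{B^c}T]+\E[F\one_BH]+\E[F\one_BT]+\E[F\one_{B^c}H]-\E F\,\E H.
\label{eq:five}
\end{align}
For the first term, use Lemma~\ref{lem:bounded} and $\Lambda(x,y)\le2q\sqrt{xy}$. For the second, use \eqref{eq:large}. These give
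\begin{align*}
\E[F\one_{B^c}T]&\le\tau\sqrt n\,\gamma(F\one_{B^c})+Cm\sqrt{\|F\|_1\|F\|_\alpha},\\
\E[F\one_BH]&\le(1-\tau^q)^{1/q}m\|F\one_B\|_\alpha+(em/q)\|F\|_1.
\end{align*}
Their sum is at most $\psi+C\sqrt\rho\,D$.

For the third term, let $\mathcal H$ be the $\sigma$-field generated by the variables $X_i-\xi_i$. Then $B\in\mathcal H$. Given $\mathcal H$, the $\xi_i$ are independent. Each is either zero or distributed as $X_1$ given $|X_1|\le b$. Since $\Pb(|X_1|\le b)\ge1/2$, their conditional $q$-th moments are at most $2$, and their conditional means are at most $2|\E\xi_1|$ in absolute value. As $n|\E\xi_1|=|\E H|\le m$, we get $|\E[T\mid\mathcal H]|\le3m\le3\sqrt n$. Applying \eqref{eq:mz} conditionally yields $\E[|T|^q\mid\mathcal H]^{1/q}\le C\sqrt n$. Therefore
\[
\E[F\one_BT]\le\|F\|_\alpha\|T\one_B\|_q\le C\sqrt n\,\Pb(B)^{1/q}\|F\|_\alpha\le CD/\omega.
\]

For the fourth term, let $A=\{H^*>\sqrt{\rho n}\}$. Then $\Pb(A)\le(3\sqrt\rho)^q$, and
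\[
|H|\one_{B^c}\le\sqrt{\rho n}+\omega\sqrt n\,\one_A.
\]
Because $\rho$ is a negative power of $n$, we have $\Phi^{-1}(1-(3\sqrt\rho)^q)\ge\omega^2/C$. By \eqref{eq:median} and \eqref{eq:rare},
\[
\E[F\one_{B^c}H]\le2\sqrt{\rho n}\,\gamma(F)+C\sqrt n\,\gamma(F)/\omega\le CD/\omega.
\]
The last term of \eqref{eq:five} is at most $m\|F\|_1\le2\rho D$. This proves $C_n(F)\le\psi+CD/\omega$.

\paragraph{Step 3: Lower bound.}
Fix $\tau\in[0,\sigma]$ and an event $B$. Put $\kappa=(1-\tau^q)^{1/q}$ and
\[
A=B\cap\{|F|>\|F\|_1/\sqrt\rho\}.
\]
Then $\Pb(A)\le\sqrt\rho\le1/2$, and
\[
m\|F\one_A\|_\alpha\ge m\|F\one_B\|_\alpha-m\|F\|_1/\sqrt\rho\ge m\|F\one_B\|_\alpha-2\sqrt\rho\,D.
\]
Apply Lemma~\ref{lem:jump} to $(F,A,\kappa)$, obtaining $Y_i$, $G$ and $F'$. Using $G$ and fresh randomness, construct signs $\epsilon_i$ satisfying \eqref{eq:tusnady}. They are independent of the $Y_i$, so the variables
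\[
X_i=\tau\epsilon_i+Y_i-\E Y_i
\]
are i.i.d.\ and centered. By \eqref{eq:tusnady}, replacing $\sum_i\epsilon_i$ by $\sqrt n\,G$ changes $\E[F'\sum_iX_i]$ by at most $C\|F\|_\alpha\le CD/m$. By \eqref{eq:sparse}, the centering contributes at most $m\|F\|_1\le2\rho D$ in absolute value. Parts (ii) and (iii) of Lemma~\ref{lem:jump}, together with \eqref{eq:median}, now give
\[
\E\Bigl[F'\sum_iX_i\Bigr]\ge\tau\sqrt n\,\gamma(F\one_{B^c})+\kappa m\|F\one_B\|_\alpha-C\bigl(\sqrt\rho+1/m\bigr)D.
\]

It remains to restore admissibility. The variables $\tau\epsilon_1\one\{Y_1=0\}$ and $Y_1$ have disjoint supports. Hence
\[
\|X_1\|_q\le(\tau^q+\kappa^q)^{1/q}+\Pb(Y_1\ne0)^{1/q}+|\E Y_1|\le1+2/m.
\]
By \eqref{eq:sparse}, $\|X_1\|_2\le\sigma+\rho$. Thus $X_i/(1+2/m+\rho/\sigma)$ is admissible. This rescaling lowers the preceding bound by at most $C(1/m+\rho)D$. Taking the supremum over $\tau$ and $B$ gives
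\[
C_n(F)\ge\psi-C(\sqrt\rho+1/m)D.
\]
This completes the proof of \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax} (Sharp Constants)}

\begin{proof}
(a) Let $R$ have mean one, and put $F=R-\operatorname{med}(R)$. Then $R-1=F-\E F$, so \eqref{eq:median} gives
\[
\|R-1\|_1\le4\gamma(R),\qquad\|R-1\|_\alpha\le\|F\|_\alpha+2\gamma(R).
\]
In particular $V_1\le4\Gs$. With $\rho=n^{1/q-1/2}$ we have $n^{-1/\alpha}=\rho/\sqrt n$, and so
\[
Mn^{-1/\alpha}\Lambda(V_1,V_\alpha)\le4qMn^{-1/\alpha}\sqrt{\Gs V_\alpha}\le4q\sqrt{\rho M/\sigma}\;U.
\]
The upper bound now follows from Theorem~\ref{th:moment}. The two extreme choices of $(\tau,B)$ in \eqref{eq:psi} give
\begin{align}
\Psi_n(R)\ge\max\bigl\{\sigma\gamma(R)/\sqrt n,\ Mn^{-1/\alpha}\|F\|_\alpha\bigr\}.
\label{eq:extreme}
\end{align}
Hence $2\,\E_W\Psi_n(r_W)\ge(1-2\rho M/\sigma)\,U$. The lower bound follows from Theorem~\ref{th:exact}.

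(b) The upper bound follows from \eqref{eq:mi}, since $I\le q\log(1+v)$ and $V_1\le2$.

For the lower bound, let $R_a$ equal $a^q$ with probability $a^{-q}$ and zero otherwise. For large $a$, its median is zero, $\|R_a\|_\alpha=a$, and $\|R_a-1\|_\alpha\le a+1$. Moreover, as $a\to\infty$,
\[
\gamma(R_a)=a^qJ(a^{-q})\ge\Phi^{-1}(1-a^{-q})=(1-o(1))\sqrt{2q\log a}.
\]
Fix $\varepsilon\in(0,1)$, and put $a_1=\varepsilon(v-1)$ and $a_2=(1-\varepsilon)(v-1)/\varepsilon$. Let $\Pi$ give mass $1-\varepsilon$ to the law of $R_{a_1}$ and mass $\varepsilon$ to the law of $R_{a_2}$. By Lemma~\ref{lem:realize}, this is a profile. It satisfies
\[
V_\alpha\le1+(1-\varepsilon)a_1+\varepsilon a_2=1+(1-\varepsilon^2)(v-1)\le v.
\]
Use the first term of \eqref{eq:extreme} for $R_{a_1}$ and the second for $R_{a_2}$. Theorem~\ref{th:exact} gives
\[
\Gamma_n(\Pi)\ge(1-\varepsilon-o(1))\biggl(\sigma\sqrt{\frac{2q\log v}{n}}+\frac{Mv}{n^{1/\alpha}}\biggr).
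\]
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
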